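# ROOT-n ESTIMATION WITH NONCONVEX BUDGET SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric regression of labor supply on the budget set has relied on convexity of the budget set, which makes expected hours additive across segments. We allow budget sets to be arbitrary compact subsets of a fixed rectangle. Preferences are convex, have bounded marginal rates of substitution, and are independent of the budget set. Their distribution is unrestricted, except that two bounded taste components have a bounded conditional density. We prove that the regressions generated by all such populations form a Donsker class under every distribution of budget sets. The proof replaces additivity across segments by additivity across bands of indifference curves.

It follows that least squares over populations has mean square error $O(n^{-1/2})$, and we show that this exponent is best possible. When mean hours under a tax reform are identified and its average effect has a square integrable Riesz representer, that effect has a root-$n$ consistent, asymptotically normal estimator. Without such a representer, no estimator is uniformly root-$n$ consistent. We also give a distribution of budget sets under which no series estimator with polynomially many candidate terms estimates the regression at a polynomial rate uniformly over the model.

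JEL Classification: C14, C24, H31, J22

Keywords: Nonconvex budget sets, random utility, Donsker classes, tax reform.

## 1. Introduction

Tax and transfer systems routinely produce nonconvex budget sets. Benefits are phased out, contributions are capped, and eligibility ends at notches. A worker facing such a system compares distant alternatives, so a change in one part of the schedule can move hours to a quite different part. Parametric likelihood methods can accommodate this (Hausman, 1985), at the price of specifying preferences and their distribution.

Blomquist and Newey (1999) proposed instead to regress hours nonparametrically on the whole budget set. With convex budget sets and scalar heterogeneity the regression is additive across segments, and they obtained a polynomial convergence rate for a series estimator. They left two problems open. One was the rate for nonconvex budget sets, where they expected that many more series terms might be needed. The other was asymptotic normality when the budget set has no exact finite dimensional description.

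Blomquist, Kumar, Liang and Newey (2023) allow general heterogeneity. They show that the regression is three dimensional on convex budget sets, construct debiased estimators of policy effects, and show that nonconvexities have little effect in important cases. Blomquist, Kumar and Newey (2024) allow endogenous convex budget sets, using panel data and isoelastic utility. To our knowledge, neither a convergence rate nor a root-$n$ estimator has been available under general heterogeneity when the number and size of the nonconvexities are unrestricted.

This paper supplies both. Budget sets may have any number of kinks, notches and gaps, and any distribution. We assume that preferences are independent of budget sets, that indifference curves are convex with bounded slopes, and that two bounded taste components have a bounded density given all other heterogeneity. We assume no differentiability and place no restriction on income effects.

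The main result, Theorem 4.3, is that the resulting class of regressions is Donsker, with bounds that do not depend on the budget sets. This gives mean square error $O(n^{-1/2})$ for the regression. It also gives root-$n$ inference for reforms under which mean hours are identified, subject to one further condition that is necessary for uniform root-$n$ estimation. In addition we confirm, in a strong form, the concern of Blomquist and Newey about series: no choice of approximating functions gives a polynomial rate uniformly over the model.

The idea is to add up in a different direction. With a nonconvex budget set, every segment can interact with every other. However, a person who attains a given utility level makes a choice that depends only on the indifference curve at that level. Expected hours are therefore a sum over bands of indifference curves. The two taste components give each narrow band a small probability on every budget set, and convexity gives each band a short description.

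Several ingredients come from earlier work. Least squares over mixtures of types appears in Fox, Kim, Ryan and Bajari (2011) and Kitamura and Stoye (2018). Beigman and Vohra (2006) show that rationality alone does not make demand learnable, and Balcan, Dick and Vitercik (2018) use bounded densities to control discontinuities of optimizers. Our description of a single curve is a version of the approximation of convex sets in Dudley (1974). The lower bound for series uses a dimension count as in Barron (1993). The step from a Donsker regression class to root-$n$ estimation by balancing weights is due to Hirshberg and Wager (2021); see also Kong (2025). Those papers assume the Donsker property. Our contribution is to derive it from utility maximization, for an infinite dimensional regressor.

Section 2 sets out the model and Section 3 the estimators. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the Appendix.

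## 2. The model and the budget set regression

A bundle is $x=(h,c)$, where $h$ is hours or taxable income and $c$ is consumption. A budget set is any nonempty compact subset of $[0,1]^2$, the unit square being a choice of units. The collection $\mathcal B$ of budget sets is compact in the Hausdorff metric.

For $v=(v_0,v_1)\in\mathcal V=[0,1]^2$, write
$$x^v=(h,\;c+v_0+v_1h).$$
An individual is a pair $(U,v)$ and chooses $x\in B$ to maximize $U(x^v)$. Fix an integer $L\ge1$ and a number $M\ge 1$.

**Assumption 1:** $U$ belongs to the set $\mathcal U$ of continuous functions on $[0,1]\times\mathbb R$ that are strictly increasing in $c$ and whose indifference sets are graphs of convex, $L$-Lipschitz functions on $[0,1]$.

Indifference curves may have kinks and flat pieces, and their spacing is unrestricted.

**Assumption 2:** Conditional on $U$, the vector $v$ has a density on $\mathcal V$ that is bounded by $M$.

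One can think of $v_0$ as unobserved resources and of $v_1$ as a taste for work. With a linear labor supply function, the two together add a random term to the intercept. The distribution of $U$ is arbitrary, and the density of $v$ may depend on $U$ in any way. The dispersion of $v$ may be as small as desired if $M$ is large. This condition takes the place of the smooth scalar disturbance of Blomquist and Newey, although it does not literally nest their specification. It cannot simply be dropped, as shown after the proof of Theorem 4.5.

The outcome is $\phi(x)$, for a fixed $\phi:[0,1]^2\to[0,1]$ with $|\phi(x)-\phi(x')|\le|h-h'|+|c-c'|$. The leading case is $\phi(x)=h$. When $h$ is taxable income, a rescaling of $h-c$ gives effects on tax revenue.

Let $x_U(B,v)$ be the chosen bundle, which is unique for almost all $v$ by Lemma 4.1 below. For $U\in\mathcal U$ and a density $f\le M$ on $\mathcal V$, let
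$$g_{U,f}(B)=\int_{\mathcal V}\phi(x_U(B,v))f(v)\,dv .$$
Let $\mathcal G_0$ be the set of finite mixtures of these functions, and $\mathcal G$ its closure under pointwise convergence. The mean outcome $g_0(B)$ of any population satisfying Assumptions 1 and 2 is an average of functions $g_{U,f}$, so $g_0\in\mathcal G$. We write $\mathcal D=\{g-g':g,g'\in\mathcal G\}$, which is convex and symmetric.

We observe an outcome $Y_i$ and $X_i=(B_i,\tilde B_i)$. Here $B_i$ is the actual budget set and $\tilde B_i$ is the one that a proposed reform would give individual $i$.

**Assumption 3:** The observations are i.i.d., $(U_i,v_i)$ is independent of $X_i$, and $Y_i=\phi(x_{U_i}(B_i,v_i))+\varepsilon_i$, with $E[\varepsilon_i\mid X_i]=0$ and $\operatorname{Var}(Y_i\mid X_i)\le\bar\sigma^2$.

The term $\varepsilon_i$ allows for measurement and optimization error. The residual $\eta_i=Y_i-g_0(B_i)$ has conditional mean zero. The objects of interest are $g_0$ and the reform effect
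$$\theta_0=a(g_0),\qquad a(g)=E[g(\tilde B_i)-g(B_i)].$$

## 3. Estimation method

Let $P$ be the distribution of $B_i$ and $\|\cdot\|$ the norm of $L_2(P)$. Write $\langle\gamma,d\rangle_n=n^{-1}\sum_i\gamma_id(B_i)$, with corresponding sample norm $\|\cdot\|_n$.

We estimate the regression by finding the population that fits best:
$$\hat g\in\arg\min_{g\in\mathcal G}\sum_{i=1}^n[Y_i-g(B_i)]^2. \tag{3.1}$$
The minimum exists by Theorem 4.3, and any measurable choice of minimizer will do. The actual budget sets are used, without approximation or convexification.

For the reform effect, let $\hat a(g)=n^{-1}\sum_i[g(\tilde B_i)-g(B_i)]$. For weights $\gamma\in\mathbb R^n$, define the imbalance
$$R(\gamma)=\sup_{d\in\mathcal D}|\langle\gamma,d\rangle_n-\hat a(d)| .$$
It is small when, for every population, weighted behavior on the observed budget sets reproduces the reform effect up to a common constant. In the manner of Hirshberg and Wager (2021), set
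$$\hat\gamma=\arg\min_\gamma\{nR(\gamma)^2+\|\gamma\|_n^2\},\qquad
\hat\theta=\hat a(\hat g)+\frac1n\sum_{i=1}^n\hat\gamma_i[Y_i-\hat g(B_i)]. \tag{3.2}$$
The variance estimator is
$$\hat V=\frac1n\sum_{i=1}^n\big\{\hat g(\tilde B_i)-\hat g(B_i)-\hat\theta+\hat\gamma_i[Y_i-\hat g(B_i)]\big\}^2 .$$
Both minimizations are convex problems. They require the bounds $L$ and $M$ and no other tuning.

## 4. Econometric theory

Throughout, $C$ denotes a constant that depends at most on $L$ and $M$ and may change from line to line.

### 4.1. The size of the class of regressions

On a nonconvex budget set, a small change in preferences can cause a large jump in hours. The first lemma bounds the average size of such jumps. For given $U$ and $B$, define the set of nearly optimal bundles
$$N_\delta(v)=\{x\in B:\ U(x^v+(0,\delta))\ge\max_{z\in B}U(z^v)\}.$$

**Lemma 4.1.** *For all $U\in\mathcal U$, $B\in\mathcal B$ and $0<\delta\le1/2$,*
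$$\int_{\mathcal V}[\operatorname{diam}N_\delta(v)]^2dv\le C\delta\log(1/\delta).$$
*In particular, the optimal bundle is unique for almost all $v$.*

The second lemma gives the additive structure. It approximates choice by successively finer rules, and splits each refinement into terms belonging to bands of indifference curves.

**Lemma 4.2.** *For $j\ge1$ and $U\in\mathcal U$ there are rules $x_j(U;B,v)\in N_{2\cdot4^{-j}}(v)$ with the following properties.*

*(a) As $U$ varies, the number of distinct rules $x_j(U;\cdot,\cdot)$ is bounded by a number depending only on $j$ and $L$. For each rule, the map $B\mapsto\phi(x_j(U;B,\cdot))$ is continuous from $\mathcal B$ to $L_2(\mathcal V)$.*

*(b) Let $j\ge2$, $k=\lfloor3j/5\rfloor$, and $\Delta_j(U)=\phi(x_j(U;\cdot,\cdot))-\phi(x_{j-1}(U;\cdot,\cdot))$. There are an integer $m$ with $2^m\le C8^k$ and finite families $\Psi_0,\dots,\Psi_m$ of functions of $(B,v)$, not depending on $U$, such that:*

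- *$\log|\Psi_\ell|\le Cj\,2^\ell8^{j-k}$;*
- *for every $\psi\in\Psi_\ell$ and every $B$, the set $\{v:\psi(B,v)\ne0\}$ has area at most $8\cdot4^{-k}$;*
- *each $\Delta_j(U)$ is a sum of members of these families, with at most $2^{m-\ell}$ terms from $\Psi_\ell$ and at most one term nonzero at any $(B,v)$.*

Counting whole rules would give a log covering number of order $j8^j$ at an accuracy of about $2^{-j}$. That is too large for the usual entropy criterion for the Donsker property. Part (b) lets us maximize over each band separately, which is enough.

Let $\xi_1,\xi_2,\dots$ be independent random signs, each equal to $1$ or $-1$ with probability $1/2$.

**Theorem 4.3.** *The class $\mathcal G$ has the following properties.*

*(i) For all $n$, all $B_1,\dots,B_n\in\mathcal B$, and all real $w_i$ with $\sum_iw_i^2\le1$,*
$$E\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n\xi_iw_ig(B_i)\Big|\le C.$$

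*(ii) For every $\kappa>0$ there is a finite partition of $\mathcal G$ such that, for all such $n$, $B_i$ and $w_i$,*
$$E\sup_{g\sim g'}\Big|\sum_{i=1}^n\xi_iw_i[g(B_i)-g'(B_i)]\Big|\le\kappa,$$
*where $g\sim g'$ means that $g$ and $g'$ lie in the same cell.*

*(iii) $\mathcal G$ consists of continuous functions, is compact in the supremum norm, and is $P$-Donsker for every probability distribution $P$ on $\mathcal B$.*

Thus the ability of all the populations in the model to fit noise is of the same order in $n$ as that of a bounded linear model with finitely many parameters, however complicated the budget sets are.

### 4.2. Mean square convergence and the limits of series estimation

**Theorem 4.4.** *Under Assumptions 1–3,*
$$E\big[\|\hat g-g_0\|_n^2\mid X_1,\dots,X_n\big]\le\frac{C\bar\sigma}{\sqrt n},\qquad E\|\hat g-g_0\|^2\le\frac{C(1+\bar\sigma)}{\sqrt n}.$$
*Also, $\hat g$ converges in probability to $g_0$ uniformly on the support of $P$.*

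For comparison, Blomquist and Newey (1999, Section 4.1) obtain $n^{-2s/(8+3s)}$ for smooth convex budget sets, scalar heterogeneity and $s$ derivatives. That rate reaches $n^{-1/2}$ at $s=8$. The next result shows that in our model the exponent cannot be improved, and that series methods cannot attain it.

**Theorem 4.5.** *Let $\phi(x)=h$. There is a distribution $P$, concentrated on budget sets with continuous, increasing, piecewise linear frontiers, with the following properties.*

*(i) Let $K\ge2$. If an estimator $\tilde g$ lies in a linear space of dimension at most $K$ that depends on the data only through $B_1,\dots,B_n$, then*
$$\sup_{g_0\in\mathcal G_0}E\|\tilde g-g_0\|^2\ge\exp(-C\sqrt{\log K}).$$

*(ii) If $\eta_i$ is standard normal given $X_i$ and $n\ge2$, then every estimator satisfies*
$$\sup_{g_0\in\mathcal G_0}E\|\tilde g-g_0\|^2\ge n^{-1/2}\exp(-C\sqrt{\log n}).$$

When $K$ is polynomial in $n$, the bound in (i) falls more slowly than every power of $n$. This covers any series estimator, even if cross-validation or the Lasso selects its terms from polynomially many candidates. It also covers kernel estimators and all others that are linear in $Y_1,\dots,Y_n$. The proof uses only quasilinear preferences, so the failure does not come from income effects.

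### 4.3. Asymptotic normality

The data must carry information about the reform. Two conditions express this.

**Assumption 4:** If $d\in\mathcal D$ and $d(B_i)=0$ almost surely, then $d(\tilde B_i)=0$ almost surely.

This says that mean outcomes on the reformed budget sets are identified by the regression.

**Assumption 5:** There is $\alpha\in L_2(P)$ with $a(d)=E[\alpha(B_i)d(B_i)]$ for all $d\in\mathcal D$.

By projection, we take $\alpha$ in the closed linear span of $\mathcal D$. This is the counterpart of Assumption 7 of Blomquist and Newey (1999). No smoothness of $\alpha$, and no rate for estimating it, is required.

Both conditions hold if the distribution of $\tilde B_i$ has a square integrable density with respect to $P$. They can also hold for budget sets that are never observed. Suppose $B$ and $B'$, convex or not, both contain a bundle $(t,c)$ and lie on or below a common line through it. Let $B|B'$ join the part of $B$ with $h\le t$ to the part of $B'$ with $h\ge t$. Each individual's indifference curve through $(t,c)$ lies on or above the line on at least one side of $t$, so that side is irrelevant to that individual in all four sets. Hence, in a version of the additivity of Blomquist and Newey,
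$$g(B|B')=g(B)+g(B')-g(B'|B)\qquad\text{for all }g\in\mathcal G .$$
If $\tilde B_i$ has the form on the left, it suffices that the three sets on the right have square integrable densities with respect to $P$.

Let
$$\iota_i=g_0(\tilde B_i)-g_0(B_i)-\theta_0+\alpha(B_i)\eta_i,\qquad V=E[\iota_i^2].$$

**Theorem 4.6.** *Under Assumptions 1–5,*
$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\iota_i+o_p(1)\xrightarrow{d}N(0,V),\qquad \hat V\xrightarrow{p}V.$$

When $V>0$, the usual normal confidence intervals are therefore valid. The last result applies standard information arguments, as in van der Vaart (1991, 1998), to show that Assumption 5 is needed.

**Theorem 4.7.** *Suppose Assumptions 1–4 hold and $\eta_i$ is $N(0,\sigma^2)$ given $X_i$, with $\sigma>0$.*

*(i) If Assumption 5 fails, then for every estimator sequence $\tilde\theta$ and every $b>0$,*
$$\liminf_{n\to\infty}\ \sup_{g_0\in\mathcal G_0}\Pr\big(\sqrt n\,|\tilde\theta-a(g_0)|\ge b\big)\ge1/4 .$$

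*(ii) If Assumption 5 holds, no regular estimator has asymptotic variance below $V$.*

## 5. Conclusion

Convexity of budget sets is needed neither for a polynomial convergence rate nor for root-$n$ inference on tax reforms. Under Assumptions 1–3, convexity of preferences and two continuously distributed taste components limit the complexity of the regression on all budget sets at once. What is lost with nonconvexity is uniformly good approximation by a short series.

The results concern two goods and exogenous budget sets. They do not identify reforms about which the data are uninformative. They are also statistical results: we give no polynomial time algorithm for (3.1) or (3.2), and we have not studied performance in small samples.

## Appendix: Proofs

We use four standard facts; see [7] and [16].

- *Symmetrization.* For independent processes $Z_i$, $E\sup|\sum_i(Z_i-EZ_i)|\le2E\sup|\sum_i\xi_iZ_i|$.
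- *Contraction.* For functions $d$ bounded by one, $E\sup_d|\sum_i\xi_id(B_i)^2|\le4E\sup_d|\sum_i\xi_id(B_i)|$.
- *Bounded differences.* Let $Z_1,\dots,Z_N$ be functions of the signs. If reversing $\xi_i$ changes $Z_p$ by at most $c_{pi}$, and $\sum_ic_{pi}^2\le s^2$ for every $p$, then $E\max_p(Z_p-EZ_p)\le s\sqrt{(\log N)/2}$.
- *Two point bound.* Suppose two data distributions have Kullback–Leibler divergence at most $1/2$, and a parameter differs by $2b$ between them. Then the probability that an estimator errs by at least $b$, averaged over the two distributions, is at least $1/4$.

**Proof of Lemma 4.1:** The correspondence $N_\delta$ has nonempty values and a closed graph. Its diameter and its smallest and largest hours, $h^-(v)$ and $h^+(v)$, are therefore measurable. For $t\in[0,1]$ and $r>0$, let
$$E_{t,r}=\{v\in\mathcal V:\ h^-(v)\le t-r,\ \ h^+(v)\ge t+r\}.$$
Take $v\in E_{t,r}$ and $v'=v+\tau(-t,1)$ with $\tau>\delta/r$. This tilts the budget set around $t$, since $x^{v'}=x^v+(0,\tau(h-t))$. Choose $z\in N_\delta(v)$ with hours at least $t+r$. For every $x\in B$ with hours at most $t-r$,
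$$U(z^{v'})>U(z^v+(0,\delta))\ge U(x^v)>U(x^{v'}+(0,\delta)).$$
No such $x$ is in $N_\delta(v')$, so $v'\notin E_{t,r}$.

Change coordinates to $(v_0+tv_1,v_1)$. The Jacobian is one and the first coordinate lies in $[0,2]$. We have shown that each section of $E_{t,r}$ with the first coordinate fixed has diameter at most $\delta/r$. Thus $E_{t,r}$ has area at most $\min\{1,2\delta/r\}$. Since
$$[h^+(v)-h^-(v)]^2=4\int_0^{1/2}\!\!\int_0^1 1\{v\in E_{t,r}\}\,dt\,dr,$$
we obtain
$$\int(h^+-h^-)^2dv\le4\int_0^{1/2}\min\{1,2\delta/r\}\,dr\le C\delta\log(1/\delta).$$

Let $I$ be the indifference curve of $U$ at the maximal utility. Every $x\in N_\delta(v)$ satisfies $I(h)-\delta\le c+v_0+v_1h\le I(h)$. Consumption therefore varies over $N_\delta(v)$ by at most $(L+1)(h^+-h^-)+\delta$, which gives the bound. All optimal bundles belong to every $N_\delta(v)$, so letting $\delta\to0$ gives uniqueness. *Q.E.D.*

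**Proof of Lemma 4.2:** Let $I_u$ be the indifference curve of $U$ with $I_u(0)=u$. These curves increase with $u$. Every $x^v$ lies in $[0,1]\times[0,3]$, so only $u\in[-L,L+3]$ is relevant, and we restrict $u$ to this interval.

*Step 1: Codes.* Let $S_j=2^{-j}\mathbb Z\cap[-L,L+1]$, so that $|S_j|\le C2^j$. The level $j$ code of a curve $I=I_u$ is the integer vector $q=q_j(I)$ with entries
$$q(s)=\Big\lfloor4^j\min_{h\in[0,1]}\{I(h)+(h-s)^2/2\}\Big\rfloor,\qquad s\in S_j .$$
This is a rounded Moreau envelope of $I$, and $|q(s)|\le C4^j$. The curve of the code is
$$A_q(h)=\max_{s\in S_j}\{4^{-j}q(s)-(h-s)^2/2\}.$$
We claim that
$$I-2\cdot4^{-j}\le A_{q_j(I)}\le I. \tag{A.1}$$
The upper bound is immediate. For the lower bound, fix $h$, a subgradient $p\in[-L,L]$ of $I$ at $h$, and $s\in S_j$ with $|s-h-p|\le2^{-j}$. Bounding $I$ below by its supporting line gives
$$\min_{h'}\{I(h')+(h'-s)^2/2\}-(h-s)^2/2\ \ge\ I(h)-(s-h-p)^2/2\ \ge\ I(h)-4^{-j}/2 .$$
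Rounding loses at most $4^{-j}$, which proves (A.1).

The code is nondecreasing in $I$, and $A_q$ is nondecreasing in $q$. For $k\le j$ and $s\in S_k\subset S_j$, we have $q_k(I)(s)=\lfloor4^{k-j}q_j(I)(s)\rfloor$. So a code determines all coarser codes, and $A_{q_k(I)}\le A_{q_j(I)}$.

The set $\Gamma_j(U)=\{q_j(I_u):u\in[-L,L+3]\}$ is a chain in the coordinatewise order. The integer $\Sigma(q)=\sum_sq(s)$ is strictly increasing along the chain and satisfies $|\Sigma(q)|\le C8^j$. Hence $|\Gamma_j(U)|\le C8^j$.

*Step 2: Rules.* For a continuous curve $A$, let
$$e_A(B,v_1)=\min_{(h,c)\in B}\{A(h)-c-v_1h\},$$
and let $z_A(B,v_1)$ be the minimizer with the largest hours. Say that $(B,v)$ *reaches* $A$ if $v_0\ge e_A(B,v_1)$. This holds exactly when some $x^v$ with $x\in B$ lies on or above $A$, and then $x=z_A(B,v_1)$ is such a point. For every $B$ and $\delta>0$,
$$\operatorname{area}\{v:\ (B,v)\text{ reaches }A\text{ but not }A+\delta\}\le\delta. \tag{A.2}$$

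Define $x_j(U;B,v)=z_{A_q}(B,v_1)$, where $q$ is the highest code in $\Gamma_j(U)$ whose curve is reached. To see that it exists, let $I^*$ be the indifference curve attained at the true optimum. Then $A_{q_j(I^*)}\le I^*$ is reached. It follows also that $q\ge q_j(I^*)$, so
$$A_q\ge I^*-2\cdot4^{-j}. \tag{A.3}$$
Therefore $x_j(U;B,v)\in N_{2\cdot4^{-j}}(v)$.

The rule depends on $U$ only through $\Gamma_j(U)$, which is a subset of a finite set determined by $j$ and $L$. For continuity, let $B_n\to B$. For each curve $A$ in the chain, $e_A(B_n,v_1)\to e_A(B,v_1)$. The indicator of reaching $A$ thus converges unless $v_0=e_A(B,v_1)$. For almost all $v_1$, the concave function $e_A(B,\cdot)$ is differentiable at $v_1$. At such points the minimizer is unique, so $z_A(B_n,v_1)\to z_A(B,v_1)$. Dominated convergence now gives (a).

*Step 3: Bands.* Fix $j\ge2$, and put $G=8^{j-k}$, so that $G\ge2^j$. List $\Gamma_j(U)$ as $q^1<\dots<q^N$. Give each code two labels: its level $k$ code, and $\lfloor\Sigma(q)/G\rfloor$. Each label is nondecreasing along the chain and changes at most $C8^k$ times.

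A *band* is a maximal run on which both labels are constant. There are at most $2^m$ bands, where $m$ does not depend on $U$ and $2^m\le C8^k$. Number the bands in order, adding empty bands at the end to make $2^m$.

Let $A_r$ be the curve of $q^r$, and $A'_r$ the curve of its level $j-1$ code. Both are nondecreasing in $r$, and Step 1 gives
$$A'_r\le A_r\le A'_r+8\cdot4^{-j}. \tag{A.4}$$
Given $(B,v)$, let $r$ be the largest index with $A_r$ reached, and $r'$ the largest with $A'_{r'}$ reached. Then $r\le r'$, $x_j=z_{A_r}$, and $x_{j-1}=z_{A'_{r'}}$.

For a dyadic interval $T\subset\{1,\dots,2^m\}$, let $\Omega_T$ be the set of $(B,v)$ for which $T$ is the smallest dyadic interval containing the band numbers of both $q^r$ and $q^{r'}$. The sets $\Omega_T$ partition $\mathcal B\times\mathcal V$. Put $\psi_T=\Delta_j(U)1_{\Omega_T}$. Let $\Psi_\ell$ consist of all functions $\psi_T$ with $|T|=2^\ell$, as $U$ varies. There are $2^{m-\ell}$ such intervals, so the third property in (b) holds.

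*Step 4: Areas.* Suppose $|T|>1$ and $\Omega_T$ is nonempty. Let $q^p$ be the first code in the right half of $T$. On $\Omega_T$ we have $r<p\le r'$, so $A'_p$ is reached and $A_p$ is not. By (A.2) and (A.4), the section of $\Omega_T$ at any $B$ has area at most $8\cdot4^{-j}$.

Suppose instead that $T$ is a single nonempty band, and let $\bar A$ be the curve of its common level $k$ code. On $\Omega_T$, the curve $\bar A\le A_r$ is reached. By (A.3) and (A.1),
$$I^*\le A_r+2\cdot4^{-j}\le\bar A+4\cdot4^{-k}.$$
No $x^v$ with $x\in B$ lies above $I^*$, so $\bar A+5\cdot4^{-k}$ is not reached. By (A.2) the area is at most $5\cdot4^{-k}$. This proves the second property.

*Step 5: Counting.* If all the bands of $T$ are empty, then $\psi_T=0$. Otherwise let $q^p,\dots,q^{p'}$ be their codes. We have $p\le r\le r'\le p'$ exactly when $A_p$ is reached and $A'_{p'+1}$, if it exists, is not. In that case $q^r$ and $q^{r'}$ can be found from $q^p,\dots,q^{p'}$ alone. Thus the function $\psi_T$ is determined by the ordered list of its $2^\ell$ bands and the next code, if any.

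There are at most $\exp(Cj2^j)$ codes. Within a band, $\Sigma(q)$ increases by less than $G$. A band is therefore specified by its first code and at most $2G$ instructions, each of which either adds one to a coordinate or records the current vector. There are $|S_j|+1$ possible instructions. Since $G\ge2^j$, there are at most $\exp(CjG)$ possible bands. Hence $\log|\Psi_\ell|\le Cj2^\ell G$. *Q.E.D.*

**Proof of Theorem 4.3:** Fix $n$, $B_i$ and $w_i$. For a function $\psi(B,v)$, define
$$Z(\psi)=\int\Big|\sum_i\xi_iw_i\psi(B_i,v)\Big|dv,\qquad[\psi]^2=\sum_iw_i^2\int\psi(B_i,v)^2dv .$$

*Step 1: One refinement.* Let $j\ge2$ and $\psi\in\Psi_\ell$. By Jensen's inequality, $EZ(\psi)\le[\psi]$. Reversing $\xi_i$ changes $Z(\psi)$ by at most $c_i=2|w_i|\int|\psi(B_i,v)|dv$. The area bound and the Cauchy–Schwarz inequality give $\sum_ic_i^2\le32\cdot4^{-k}[\psi]^2$.

Let $W_\ell=\max_{\psi\in\Psi_\ell}Z(\psi)/[\psi]$, with $0/0=0$. By bounded differences,
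$$EW_\ell\le1+C2^{-k}\big(j2^\ell8^{j-k}\big)^{1/2}.$$

Both $x_j$ and $x_{j-1}$ lie in $N_{2\cdot4^{-(j-1)}}(v)$, so Lemma 4.1 gives $[\Delta_j(U)]\le C\sqrt j\,2^{-j}$. Since at most one term in the decomposition of $\Delta_j(U)$ is nonzero at any point, the values $[\psi]^2$ of the terms add up to $[\Delta_j(U)]^2$. The triangle and Cauchy–Schwarz inequalities then give, for every $U$,
$$Z(\Delta_j(U))\le\sum_{\ell=0}^mW_\ell\,2^{(m-\ell)/2}\,[\Delta_j(U)].$$
Using $2^m\le C8^k$, $m\le Cj$ and $3j/5-1<k\le3j/5$, we conclude that
$$E\sup_UZ(\Delta_j(U))\le C\sqrt j\,2^{3k/2-j}+Cj^2\,2^{j/2-k}\le Cj^2\,2^{-j/10}. \tag{A.5}$$

*Step 2: Summing the refinements.* Write $\Xi(g)=\sum_i\xi_iw_ig(B_i)$. For each $g\in\mathcal G_0$, fix a representation $g=\sum_p\lambda_pg_{U_p,f_p}$ as a finite mixture, and let
$$g^J(B)=\sum_p\lambda_p\int\phi(x_J(U_p;B,v))f_p(v)\,dv.$$
By Lemmas 4.1 and 4.2, $g^J$ is continuous and converges uniformly to $g$. Since $f_p\le M$,
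$$|\Xi(g-g^J)|\le M\sum_{j>J}\sup_UZ(\Delta_j(U)).$$
So (A.5) gives
$$E\sup_{g\in\mathcal G_0}|\Xi(g-g^J)|\le C\sum_{j>J}j^22^{-j/10}. \tag{A.6}$$

*Step 3: The coarse part.* Let $\mathcal H$ be a direct sum of copies of $L_2(\mathcal V)$, one for each level $J$ rule. Let $\Phi(B)\in\mathcal H$ have components $\phi(x_J(U;B,\cdot))$. Let $F_g\in\mathcal H$ have, for each rule, the component $\sum\lambda_pf_p$, summed over those $p$ for which $U_p$ has that rule. Then
$$g^J(B)=\langle F_g,\Phi(B)\rangle_{\mathcal H},\qquad\|F_g\|_{\mathcal H}^2\le\int\Big(\sum_p\lambda_pf_p\Big)^2dv\le M.$$
By Lemma 4.2(a), $\Phi(\mathcal B)$ is compact, and $\Lambda=\sup_B\|\Phi(B)\|_{\mathcal H}$ is bounded in terms of $J$ and $L$. Also $E\|\sum_i\xi_iw_i\Phi(B_i)\|_{\mathcal H}\le\Lambda$, so $E\sup_g|\Xi(g^J)|\le\sqrt M\Lambda$. Taking $J=1$ and using (A.6) proves (i) for $\mathcal G_0$.

For (ii), choose $J$ so that the bound in (A.6) is at most $\kappa/4$. By compactness there is a finite rank orthogonal projection $\Pi$ with
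$$\sup_B\|\Phi(B)-\Pi\Phi(B)\|_{\mathcal H}\le\kappa/(8\sqrt M).$$
The vectors $\Pi F_g$ form a bounded finite dimensional set. We can therefore partition $\mathcal G_0$ into finitely many cells within which $\Lambda\|\Pi(F_g-F_{g'})\|_{\mathcal H}\le\kappa/4$. Splitting the inner product along $\Pi$ and its complement,
$$E\sup_{g\sim g'}|\Xi(g^J-g'^J)|\le\frac\kappa4+2\sqrt M\,\frac{\kappa}{8\sqrt M}=\frac\kappa2 .$$
Adding (A.6) twice proves (ii) for $\mathcal G_0$. None of these choices depends on $n$, $B_i$ or $w_i$.

*Step 4: Closure.* The pointwise closures of the finitely many cells cover $\mathcal G$. Passing to closures does not change the suprema, which involve only finitely many budget sets. Removing overlaps gives (i) and (ii) for $\mathcal G$.

Taking $n=1$ shows that each closed cell has diameter at most $\kappa$ in the supremum norm. So $\mathcal G$ is totally bounded and is the uniform closure of $\mathcal G_0$. It is therefore a compact set of continuous functions. In particular it is separable, so all suprema used below are measurable.

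Finally, take $w_i=n^{-1/2}$. By symmetrization, the largest oscillation of the empirical process within a cell has expectation at most $2\kappa$, for every $P$ and $n$. A process converges weakly to a tight limit if its finite dimensional distributions converge and finite partitions make its oscillation arbitrarily small in probability ([16], Theorems 1.5.4 and 1.5.6). This proves (iii). *Q.E.D.*

**Proof of Theorem 4.4:** The definition of $\hat g$ gives
$$\|\hat g-g_0\|_n^2\le\frac2n\sup_{d\in\mathcal D}\Big|\sum_i\eta_id(B_i)\Big|.$$
Condition on the $X_i$, symmetrize, and apply Theorem 4.3(i) with $w_i$ proportional to $\eta_i$. The conditional expectation of the supremum is at most $C(\sum_iE[\eta_i^2\mid X_i])^{1/2}\le C\bar\sigma\sqrt n$. This is the first bound.

Symmetrization, contraction and Theorem 4.3(i) also give
$$E\sup_{d\in\mathcal D}\big|\|d\|_n^2-\|d\|^2\big|\le C/\sqrt n, \tag{A.7}$$
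and the second bound follows.

For $\kappa>0$, the set of $d\in\mathcal D$ with $\sup|d|\ge\kappa$ on the support of $P$ is compact. Its members are continuous, so $\|d\|$ is positive on this set, and hence bounded away from zero. Uniform consistency follows. *Q.E.D.*

**Proof of Theorem 4.5:** For $k\ge1$, put $m=k2^k$, $\tau=1/(16m^2)$, and $t_l=l/(2m)$ for $l=0,\dots,2m$. Let $b(h)=(h+h^2)/4$. For $\omega\in\{0,1\}^m$, let $b_\omega$ be the piecewise linear function with value $b(t_l)+\tau\omega_l$ at $t_l$ for $1\le l\le m$, and value $b(t_l)$ at the other nodes.

The second differences of $b_\omega$ are at least $1/(8m^2)-2\tau=0$, so it is convex. Its slopes lie in $[1/8,7/8]$. Let $B_\omega=\{(h,c):0\le h\le1,\ 0\le c\le b_\omega(h)\}$. Let $P_k$ be the distribution of $B_\omega$ for uniform $\omega$, and set $P=\sum_k2^{-k}P_k$. A subscript $k$ on a distance or inner product refers to $L_2(P_k)$.

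For $T\subset\{1,\dots,m\}$, let $\omega^T$ be the indicator of the complement of $T$. Let $U_T(h,c)=c-b_{\omega^T}(h)$, and let $g_T\in\mathcal G_0$ be its regression when $v$ is uniform on $\mathcal V$. Hours on $B_\omega$ equal, for almost all $v_1$, the derivative of the convex function
$$W(v_1)=\max_h\{b_\omega(h)-b_{\omega^T}(h)+v_1h\}.$$
We have $W(1)=1$. Also, $W(0)$ equals $\tau$ if $\omega_l=1$ for some $l\in T$, and zero otherwise. Therefore
$$g_T(B_\omega)=W(1)-W(0)=1-\tau+\tau\prod_{l\in T}(1-\omega_l). \tag{A.8}$$

The functions $\chi_S=\prod_{l\in S}(1-2\omega_l)$ with $|S|=k$ are orthonormal under $P_k$. There are $\binom mk\ge2^{k^2}$ of them. Expanding $\prod_{l\in S}[2(1-\omega_l)-1]$ and using (A.8) gives, on the support of $P_k$,
$$\tau\chi_S=\text{constant}+\sum_{T\subset S}c_Tg_T,\qquad\sum_T|c_T|=3^k. \tag{A.9}$$

For (i), take the smallest $k$ with $2^{k^2}\ge2(K+1)$. Let $\mathcal S$ be the estimator's space with the constants added. Its distribution does not depend on $g_0$. The squared norms of the projections of the $\chi_S$ on $\mathcal S$ sum to at most $K+1$. Hence some fixed $S$ has $E\operatorname{dist}_k(\chi_S,\mathcal S)^2\ge1/2$. By (A.9) and Minkowski's inequality, some $T\subset S$ has $E\operatorname{dist}_k(g_T,\mathcal S)^2\ge\tau^29^{-k}/2$. When $g_0=g_T$, the risk under $P$ is thus at least
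$$2^{-k}\tau^29^{-k}/2\ge e^{-Ck}.$$
Since $k\le C\sqrt{\log K}$, this proves (i).

For (ii), let $N=\lceil\sqrt n\rceil$. Take the smallest $k$ with $2^{k^2}\ge N$, and distinct sets $S_1,\dots,S_N$ of size $k$. For $\zeta\in\{0,1\}^N$, let
$$g_\zeta=\frac1N\sum_{r=1}^N[\zeta_rg_{S_r}+(1-\zeta_r)g_\emptyset]\in\mathcal G_0 .$$
By (A.8), $\langle g_\zeta,\chi_{S_r}\rangle_k=\zeta_r\delta$, where $\delta=\tau2^{-k}/N$. Changing one $\zeta_r$ changes $g_\zeta$ by at most $1/N$ on all of $\mathcal B$. The resulting divergence is at most $n/(2N^2)\le1/2$.

By the two point bound, $\langle\tilde g,\chi_{S_r}\rangle_k$ has mean square error at least $\delta^2/16$ on average over $\zeta$. By Bessel's inequality, the average risk under $P$ is at least $2^{-k}N\delta^2/16\ge n^{-1/2}e^{-Ck}$. Since $k\le C\sqrt{\log n}$, this proves (ii). *Q.E.D.*

*Remark.* The same preferences show the role of Assumption 2. Set $v=0$ and consider the budget sets $\{(t_l,b(t_l)+\tau/2),(1,b(1))\}$, $l=1,\dots,m$. An individual with utility $U_T$ works $t_l\le1/2$ if $l\in T$, and works $1$ otherwise. Every pattern of choices is thus possible. If these sets are equally likely and $m\ge2n$, at least half are unobserved, and the worst case mean square error is bounded away from zero.

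**Proof of Theorem 4.6:** For $d\in\mathcal D$, let
$$H_n(d)=\langle\alpha,d\rangle_n-\hat a(d)=\frac1n\sum_i\{[\alpha(B_i)+1]d(B_i)-d(\tilde B_i)\}.$$
This has mean zero by Assumption 5. By symmetrization and Theorem 4.3(i), $\sup_d|H_n(d)|=O_p(n^{-1/2})$.

*Step 1: Equicontinuity.* Let $\mathcal D_n=\{d\in\mathcal D:\|d\|\le n^{-1/8}\}$. Let $s_n$ be the supremum of $|d(B)|$ over $d\in\mathcal D_n$ and $B$ in the supports of $B_i$ and $\tilde B_i$. Assumption 4 and the compactness argument in the proof of Theorem 4.4 give $s_n\to0$.

Pairs of cells from Theorem 4.3(ii) cover $\mathcal D$ by a finite number $N_\kappa$ of sets. Pick a member of $\mathcal D_n$ from each of these sets that meets $\mathcal D_n$. Bound $H_n$ at the chosen members by its standard deviation, and bound its oscillation within the sets by symmetrization and Theorem 4.3(ii). This gives
$$\sqrt n\,E\sup_{d\in\mathcal D_n}|H_n(d)|\le(\|\alpha\|+2)(N_\kappa s_n+4\kappa).$$
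Since $\kappa$ is arbitrary,
$$\sup_{d\in\mathcal D_n}|H_n(d)|=o_p(n^{-1/2}). \tag{A.10}$$

*Step 2: The weights.* Let $\rho=n^{-1/4}$. The set $\mathcal D$ is compact, convex and symmetric, so the minimax theorem for continuous biaffine functions gives
$$\min_{\|\beta\|_n\le\rho}R(\alpha+\beta)=\max_{d\in\mathcal D}\{H_n(d)-\rho\|d\|_n\}.$$
The maximum is nonnegative, so a maximizer satisfies $\|d\|_n\le\rho^{-1}\sup|H_n|=O_p(n^{-1/4})$. By (A.7) it lies in $\mathcal D_n$ with probability approaching one. By (A.10) the minimum is then $o_p(n^{-1/2})$. Comparing $\hat\gamma$ with the minimizing $\alpha+\beta$ in (3.2),
$$nR(\hat\gamma)^2+\|\hat\gamma\|_n^2\le\|\alpha\|^2+o_p(1). \tag{A.11}$$

In particular $R(\hat\gamma)=o_p(1)$ and $\|\hat\gamma\|_n=O_p(1)$. For each fixed $d$ in the linear span of $\mathcal D$, it follows that
$$\langle\hat\gamma,d\rangle_n=\hat a(d)+o_p(1)\xrightarrow{p}E[\alpha(B_i)d(B_i)].$$
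Approximating $\alpha$ by such $d$ in $L_2(P)$, and using the Cauchy–Schwarz inequality, gives $\langle\hat\gamma,\alpha\rangle_n\xrightarrow{p}\|\alpha\|^2$. Together with (A.11), this gives
$$nR(\hat\gamma)^2+\|\hat\gamma-\alpha\|_n^2=o_p(1). \tag{A.12}$$

*Step 3: The limit.* Let $\hat d=\hat g-g_0\in\mathcal D$. Then
$$\hat\theta-\theta_0=\frac1n\sum_i\iota_i+\frac1n\sum_i[\hat\gamma_i-\alpha(B_i)]\eta_i+\big\{\hat a(\hat d)-\langle\hat\gamma,\hat d\rangle_n\big\}.$$
The last term is at most $R(\hat\gamma)$ in absolute value. The weights depend only on the $X_i$, so the middle term has conditional mean zero and conditional variance at most $\bar\sigma^2\|\hat\gamma-\alpha\|_n^2/n$. Both terms are $o_p(n^{-1/2})$ by (A.12). The central limit theorem applies to the first.

Let $\hat\iota_i$ be the expression in braces in the definition of $\hat V$. By Theorem 4.4, $\hat d\in\mathcal D_n$ with probability approaching one. On that event,
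$$\|\hat\iota-\iota\|_n\le(2+\|\hat\gamma\|_n)s_n+|\hat\theta-\theta_0|+\|(\hat\gamma-\alpha)\eta\|_n .$$
The square of the last term has conditional mean at most $\bar\sigma^2\|\hat\gamma-\alpha\|_n^2$. The right side is therefore $o_p(1)$, and $\hat V\xrightarrow{p}V$ by the law of large numbers. *Q.E.D.*

**Proof of Theorem 4.7:** Normal residuals are compatible with Assumption 3 for every population. To see this, draw $Y_i$ from $N(g_0(B_i),\sigma^2)$ independently of preferences given $X_i$, and define $\varepsilon_i$ by subtraction.

For (i), suppose that $|a(d)|\le(2b/\sigma)\|d\|$ for all differences $d$ of members of $\mathcal G_0$. This inequality extends to $\mathcal D$ by uniform approximation, and then to its linear span $\bigcup_{t>0}t\mathcal D$. The Riesz representation theorem would then give Assumption 5.

So there is $d=g-g'$, with $g,g'\in\mathcal G_0$, such that $|a(d)|>(2b/\sigma)\|d\|$. Put $t_n=2b/(\sqrt n|a(d)|)$. For large $n$, $g'+t_nd\in\mathcal G_0$. Its reform effect differs from that of $g'$ by $2b/\sqrt n$, while the divergence is $nt_n^2\|d\|^2/(2\sigma^2)\le1/2$. The two point bound gives (i).

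For (ii), consider paths indexed by small $t\ge0$. Multiply the distribution of $X_i$ by $1+t\pi(X_i)$, where $\pi$ is bounded with mean zero. Take $Y_i$ to be conditionally normal with variance $\sigma^2$ and regression $g_0+td$, where $d=\lambda(g-g_0)$, $g\in\mathcal G_0$ and $\lambda\ge0$. The scores $\pi(X_i)+d(B_i)\eta_i/\sigma^2$ form a convex cone. Along each path the derivative of $\theta_0$ is
$$E[\pi(X_i)\{g_0(\tilde B_i)-g_0(B_i)\}]+a(d)=E\big[\iota_i\{\pi(X_i)+d(B_i)\eta_i/\sigma^2\}\big].$$
Since $\alpha$ lies in the closed span of $\mathcal D$, the function $\iota_i$ lies in the closed span of the scores. It is thus the efficient influence function. For a convex cone of scores, the convolution theorem ([15], Theorem 25.20) states that the limit distribution of every regular estimator is $N(0,E[\iota_i^2])$ convolved with some probability distribution. This gives (ii). *Q.E.D.*
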